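# Identifying Sigmoidal Networks in Few Rounds of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $r$ real weights and analytic gates is determined by its values at $2r+1$ inputs fixed in advance. A teacher who knows the network needs only $r+1$. This paper asks how many values are needed by a learner who does not know the network but may query it in $t$ rounds. For one hidden layer of standard sigmoids, a second round can halve the cost, from $(2-o(1))r$ to $(1+o(1))r$. For general analytic gates the worst-case cost lies between $2r-t$ and $2r+2-t$ when $t\le r+1$, so a round saves essentially one query. Even for the standard sigmoid, some high-order architectures need $\Omega(\log r)$ rounds to reach $r+O(1)$ queries. The first result rests on order-minimality and on Ax's functional form of Schanuel's conjecture, and the second on networks that compute involutions. All results are unconditional.

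## 1 Introduction

Suppose that the architecture of a network is known, its $r$ weights are not, and its output can be read exactly at any input we choose. Macintyre and Sontag [11] proved two bounds for analytic activations. Each behavior is distinguished from all others by $r+1$ inputs, which bounds the teaching dimension in the sense of [6]. A single set of $2r+1$ inputs distinguishes all behaviors at once. The second bound was developed for general analytic models in [13], where it is shown to be sharp, and the method was extended in [1]. For sampling of sigmoidal networks in particular, see [7, 17].

In these results the inputs are chosen before any output is seen, or else with knowledge of the target. An experimenter is usually in between: a batch of measurements is taken, and the next batch is designed from the outcome. Our question is *how many rounds it takes to get from $2r+1$ down to $r+1$.* We ask for a guarantee valid for all targets. If the target is fixed beforehand and a null event may be ignored, then $r+1$ random inputs already suffice by [11].

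Adaptivity has been studied for finite concept classes [8], in property testing [4], and for arbitrary continuous measurements [10]. We know of no earlier treatment of this question for analytic families.

There is an easy strategy: spend one query in each early round to remove one dimension, and finish with the bound of [11]. This saves one query per round. Counting parameters suggests that it is very wasteful. A first batch of $r$ generic inputs ought to leave finitely many candidates, and one more query would separate them. The difficulty is that this must hold for *every* vector of answers, including exceptional ones.

For $k$ standard sigmoids in one hidden layer, we prove that the count is right up to $2k+1$ extra queries. A known topological obstruction [5] shows that one round can require almost twice as many.

In general, however, the count is wrong, and the easy strategy is optimal to within two queries. The reason is visible for an involution $f$: the single condition $f(x)=x'$ also answers the query at $x'$. We construct networks for which an adversary can pair up the queries in this way in every round, however they are chosen. Weaker forms of the phenomenon occur for order-minimal activations and for the standard sigmoid itself.

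We do not determine the exact worst case for those last two classes, and we leave open whether the result for one hidden layer extends to deep networks with independent weights.

## 2 Networks and Query Strategies

Fix a set $\Sigma$ of functions $\mathbb R\to\mathbb R$, the *activations*. We use the high-order architectures of [11].

**Definition 2.1** An *architecture* $\mathcal A$ with $r$ weights and $m$ inputs is a finite sequence of nodes. Each node computes a real polynomial in the weights $w\in\mathbb R^r$, the inputs $x\in\mathbb R^m$, and quantities $\sigma(z)$, where $\sigma\in\Sigma$ and $z$ is computed by an earlier node. If the last node computes $\beta(w,x)$, the functions $\beta(w,\cdot)$ are the *behaviors* of $\mathcal A$. □

The *standard sigmoid* is $\sigma_s(x)=1/(1+e^{-x})$. A set or function is *exp-RA definable*, or just *definable*, if it is first-order definable in the real field with exponentiation and restricted analytic functions.

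**Definition 2.2** A *$t$-round strategy* submits $t$ finite batches of inputs, possibly empty, and after each batch receives the values of an unknown behavior on it. Each batch is a function of the earlier answers. We let $Q_t(\mathcal A)$ be the least $q$ for which some $t$-round strategy determines every behavior with at most $q$ queries in all. □

We may assume that no query is repeated. In the notation of [11],
$$\mathrm{TD}(\mathcal A)\le\cdots\le Q_2(\mathcal A)\le Q_1(\mathcal A)=\mathrm{UTD}(\mathcal A).$$

## 3 Statements of Main Results

Theorems 1 and 2 are proved in Section 5. The constructions for Theorems 3 and 4 are in Section 6.

### 3.1 One Hidden Layer

Let $\mathcal H_{k,m}$ be the architecture with behaviors
$$a_0+\sum_{j=1}^k a_j\,\sigma_s(b_j\cdot x+c_j),\qquad x\in\mathbb R^m .$$
It has $r=k(m+2)+1$ weights. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

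**Theorem 1** *For all $t\ge2$,*
$$r\le Q_t(\mathcal H_{k,m})\le r+2k+2 .$$
*If $m+1$ is a power of two, then $Q_1(\mathcal H_{k,m})\ge (m+1)(2k-\alpha(k))+\alpha(k)$.*

Thus $Q_1/r\to2$ and $Q_2/r\to1$ as $k,m\to\infty$ with $m+1$ a power of two. No bound on the weights and no nondegeneracy of the target is assumed.

### 3.2 Analytic Activations

**Theorem 2** *If $\Sigma$ consists of analytic functions, then every architecture with $r$ weights has $Q_t\le 2r+2-t$ for $1\le t\le r+1$.*

For the converse we use the increasing analytic "staircase"
$$K(x)=x+2\arctan\frac{\sin x}{2-\cos x}.$$

**Theorem 3** *(a) For $\Sigma=\{K\}$ and all $r,t\ge1$, some architecture with one input and $r$ weights has $Q_t\ge 2r-7t-6$.*

*(b) There is an analytic function $D$ such that, for $\Sigma=\{K,D\}$ and each $r\ge1$, some architecture with one input and $r$ weights has $Q_t\ge 2r-t$ for all $t$.*

**Remark 3.1** One can replace $K$ by two bounded increasing activations, using the device of [11, Section 6]. Take $\arctan$ and $\sigma(x)=2\arctan x+(K(x)-x)/(1+x^2)$. Then $K$ is a polynomial in $x$, $\arctan x$ and $\sigma(x)$. □

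### 3.3 Definable Activations

The staircase is not definable, but definability does not restore the parameter count.

**Theorem 4** *For each $r\ge2$ there are architectures with $r$ weights such that, for all $t$:*

*(a) $Q_t\ge r+\dfrac{r}{2t-1}-6$, with $\Sigma=\{\sqrt{1+x^2}\}$ and one input;*

*(b) $Q_t\ge r+\dfrac{r}{9^{\,t-1}}-5$, with $\Sigma=\{\sigma_s\}$ and two inputs.*

Reaching $r+O(1)$ queries therefore takes $\Omega(r)$ rounds in the first case, which is the largest order that Theorem 2 allows. It takes $\Omega(\log r)$ rounds in the second.

### 3.4 A Remark on Polynomial Activations

For comparison we record a consequence of Noether normalization. The underlying use of evaluations as generic linear forms is familiar from [9, 12].

**Proposition 3.2** If $\Sigma$ consists of polynomials, then $Q_2\le r+1$. □

## 4 Some Facts on Analytic Families

### 4.1 Dimension Counts

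The first fact is the content of the argument in [11, Section 5.3]; see also [1].

**Fact 4.1** Let $\gamma:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be analytic. For all $(x_1,\dots,x_{d+1})$ outside a null set, every function $\gamma(p,\cdot)$ that vanishes at all the $x_i$ is identically zero.

**Lemma 4.2** Suppose that the behaviors consistent with the answers so far include a family parametrized smoothly and injectively by a nonempty manifold of dimension $e$. Then at least $e$ more queries are needed in the worst case, in any number of rounds.

*Proof.* A query defines a smooth function on the manifold. This function is locally constant or has a regular point, so some level set contains a manifold of dimension $e-1$. After $e-1$ such answers a curve of distinct behaviors remains. ∎

### 4.2 Order-Minimality and Transcendence

We use standard consequences of order-minimality [15, 16]. Definable families admit definable choice functions. Finiteness of the fibres of a definable family is a definable condition, and dimensions add along fibres. A definable map on a nonempty open set is analytic on some smaller open box.

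**Fact 4.3** (Ax [2])  Let $v_1,\dots,v_\nu$, with $\nu\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(v_1,\dots,v_\nu,e^{v_1},\dots,e^{v_\nu})$ has transcendence degree at least $\nu+1$ over $\mathbb R$.

### 4.3 Linear Independence

**Fact 4.4** (Sussmann [14])  If $\ell_1,\dots,\ell_k$ are nonconstant affine functions, no two equal up to sign, then $1,\tanh\ell_1,\dots,\tanh\ell_k$ are linearly independent.

**Fact 4.5** (Chisholm [5])  Let $d$ be a power of two. If a continuous map $\mathbb R^d\to\mathbb R^s$ sends any $q$ distinct points to linearly independent vectors, then $s\ge d(q-\alpha(q))+\alpha(q)$.

## 5 Proofs

### 5.1 The Result for One Hidden Layer

Replacing $\sigma_s$ by $\tanh$ does not change the set of behaviors. Each behavior has a *reduced representation*
$$a_0+\sum_{j=1}^{\kappa}a_j\tanh\ell_j(x),\qquad \ell_j(x)=b_j\cdot x+c_j,\qquad \kappa\le k,$$
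in which $a_j\neq0$ and $b_j\ne0$ for $j\geq1$, and no two $\ell_j$ are equal up to sign. By Fact 4.4 it is unique up to order and signs. In particular the weights are locally identifiable when $\kappa=k$, and Lemma 4.2 gives $Q_t\ge r$.

Suppose that $x_1,\dots,x_s$ distinguish all behaviors. Consider the map $\ell\mapsto(\tanh\ell(x_i))_i$ on the affine functions whose first slope coordinate is positive. This domain is homeomorphic to $\mathbb R^{m+1}$. A linear dependence among the images of $2k$ distinct points would give two behaviors that agree at all the $x_i$ and are distinct by Fact 4.4. So Fact 4.5 gives the bound on $Q_1$.

Finitely many distinct analytic functions are separated by a single query. The upper bound in Theorem 1 therefore follows from the next statement.

**Proposition 5.1** Let $s=k(m+4)+2$. For a dense set of $X=(x_1,\dots,x_s)$, every vector of values on $X$ is attained by only finitely many behaviors of $\mathcal H_{k,m}$.

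*Proof.* Suppose not. By order-minimality there are a size $\kappa$ and an open set of $X$'s for which some vector $y(X)$ is attained by infinitely many reduced weight vectors of size $\kappa$. Choose $y(X)$ definably.

Some coordinate of those weight vectors takes a whole interval of values $\tau$. For one choice of this coordinate, the set of such pairs $(X,\tau)$ has interior. Definable choice now gives an open box $U\times J$ and an analytic map $w(X,\tau)$ into reduced weights, one of whose coordinates is $\tau$, such that
$$\text{the values at }x_1,\dots,x_s\text{ of the behavior with weights }w(X,\tau)\text{ do not depend on }\tau. \tag{1}$$

**Case A: no slope $b_j$ depends on $\tau$.** For each $X\in U$, two suitable values of $\tau$ give distinct behaviors that have the same slopes and agree on $X$. Their difference belongs to an analytic family with $\kappa m+4\kappa+1\le s-1$ parameters. This contradicts Fact 4.1.

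**Case B: some slope depends on $\tau$,** say the first coordinate of $b_1$. We show that $s\le\kappa(m+2)$, which is again a contradiction. The plan is to bound the rank of a certain linear map from below by moving the inputs, and from above by Fact 4.3.

*Step 1: the rational span.* Put $v(X,\tau)=(\ell_j(x_i))_{j,i}\in\mathbb R^{\kappa\times s}$. Let $T$ be the smallest subspace defined over $\mathbb Q$ that contains every $\partial_\tau v(X,\tau)$.

By avoiding countably many proper analytic subsets, we can fix $X\in U$ and $\tau_0\in J$ with the following properties.

1. A rational linear form that vanishes on $\partial_\tau v(X,\tau)$ for all $\tau$ vanishes on $T$.
2. Any $m+1$ of the $x_i$ are affinely independent.
3. If $\gamma_j$ denotes the first coordinate of $\partial_\tau b_j(X,\tau_0)$, then $\gamma_1\ne0$.

Let $\mathcal E$ be the space of $\kappa$-tuples of affine functions. Evaluation on $X$ identifies it with a subspace of $\mathbb R^{\kappa\times s}$ of dimension $\kappa(m+1)$. Put $\mathcal L=\mathcal E\cap T$.

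Let $\Gamma_i$ be the matrix whose $i$th column is $(\gamma_1,\dots,\gamma_\kappa)$ and whose other columns vanish. Differentiating the relation $\partial_\tau v\in T$ with respect to the first coordinate of $x_i$ gives
$$\Gamma_i+\chi_i\in T\qquad\text{for some }\chi_i\in\mathcal E. \tag{2}$$
From now on only $\tau$ varies, and the $\gamma_j$ are constants.

*Step 2: flat inputs.* Define
$$h_i(\tau,\theta)=a_0(\tau)+\sum_j a_j(\tau)\tanh\big(v_{ji}(\tau)+\gamma_j\theta\big).$$
Call $i$ *flat* if $h_i$ is independent of $\theta$ for all $\tau$. Let $s_0$ indices be flat, and put $s_1=s-s_0$.

If $i$ is flat, apply Fact 4.4 in the variable $\theta$. The term $j=1$ must cancel, so there are $j\neq1$ and $\eta=\pm1$ with
$$\gamma_j=\eta\gamma_1,\qquad v_{ji}(\tau)=\eta\, v_{1i}(\tau).$$
By analyticity one choice of $j$ works for all $\tau$, and $\eta$ is determined by $j$. By property 1, the form $\lambda_i(\varepsilon)=\varepsilon_{ji}-\eta\varepsilon_{1i}$ vanishes on $T$.

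These $s_0$ forms are linearly independent on $\mathcal E$. Indeed, the inputs that use a given $j$ are zeros of the nonzero affine function $\ell_j-\eta\ell_1$. Hence there are at most $m$ of them, and they are affinely independent. Moreover, for a tuple $(\psi_1,\dots,\psi_\kappa)\in\mathcal E$, the differences $\psi_j-\eta\psi_1$ for distinct $j$ can be prescribed independently.

The common kernel $\mathcal E_0\subseteq\mathcal E$ of these forms therefore has dimension $\kappa(m+1)-s_0$. It contains $\mathcal L$. By (2) it also contains $\chi_i$ for every non-flat $i$.

*Step 3: a lower bound on the rank.* For non-flat $i$, let $n_i\ge0$ be least such that $\partial_\theta^{n_i+1}h_i(\tau,0)\not\equiv0$. Put
$$H_i=\partial_\theta^{n_i}h_i\big|_{\theta=0},$$
regarded as a function of independent variables $a$ and $v$. It is a rational function of $a$ and the $e^{2v_{ji}}$. It is constant along our curve, by (1) if $n_i=0$ and by minimality otherwise.

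Choose $\tau_1$ at which all the $\partial_\theta^{n_i+1}h_i(\tau_1,0)$ are nonzero. Let $M:\mathbb R^{\kappa\times s}\to\mathbb R^{s_1}$ be the differential of $(H_i)_i$ with respect to $v$ at that point of the curve. Let $\rho$ be the rank of $M$ on $T$.

For non-flat $i$, the vector $M\Gamma_i$ is a nonzero multiple of the $i$th coordinate vector. By (2), $M$ maps $T+\mathcal E_0$ onto $\mathbb R^{s_1}$. Since $T\cap\mathcal E_0=\mathcal L$,
$$\rho\ \ge\ s_1-(\dim\mathcal E_0-\dim\mathcal L)\ =\ s-\kappa(m+1)+\dim\mathcal L. \tag{3}$$

*Step 4: an upper bound on the rank.* Let $\nu=\dim T\ge1$. Choose $\nu$ matrix entries that form coordinates on $T$. By property 1, the corresponding functions $v_{ji}(\tau)$ are $\mathbb Q$-linearly independent modulo constants. With exponentials taken entrywise, Fact 4.3 gives
$$\operatorname{trdeg}\mathbb R(v,e^{2v})\ge\nu+1 .$$
Since $v(\tau)-v(\tau_0)\in\mathcal L$, we have $\operatorname{trdeg}\mathbb R(v)\le\dim\mathcal L$.

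The curve $(a,e^{2v})$ lies in the manifold $\mathbb R^{\kappa+1}\times\exp(2v(\tau_0)+T)$. This manifold has dimension $\kappa+1+\nu$, and it is semialgebraic because $T$ is defined over $\mathbb Q$. Near $\tau_1$, some $\rho$ of the rational equations $H_i=\text{const}$ have independent differentials on it.

An arc of the curve thus lies in a semialgebraic set of dimension $\kappa+1+\nu-\rho$. That number bounds $\operatorname{trdeg}\mathbb R(a,e^{2v})$. Hence
$$\nu+1\le\dim\mathcal L+\kappa+1+\nu-\rho .$$
So $\rho\le\kappa+\dim\mathcal L$, and (3) gives $s\le\kappa(m+2)$. ∎

### 5.2 The General Upper Bound

Say that a set of behaviors has *dimension at most $d$* if it is covered by countably many families $\gamma(p,\cdot)$, $p\in\mathbb R^d$, with $\gamma$ analytic. Fact 4.1, applied to the differences of two such families, shows that one batch of $2d+1$ queries determines a member of the set.

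If $d\geq1$, one query lowers the dimension. For each covering family with more than one behavior, the inputs $x$ at which $\gamma(\cdot,x)$ is constant form a null set. Query an $x$ outside all these sets. A level set of a nonconstant analytic function on $\mathbb R^d$ is a countable union of analytic submanifolds of lower dimension [11, Section 4.1]. So every answer leaves dimension at most $d-1$.

Use $t-1$ single queries followed by one batch. The total is $t-1+2(r-t+1)+1=2r+2-t$, which proves Theorem 2. ∎

### 5.3 Polynomial Activations

The behaviors lie in a finite-dimensional space of complex polynomials. Their Zariski closure $V$ has dimension at most $r$, so its set $V_\infty$ of points at infinity has dimension at most $r-1$.

Vanishing at a real input defines a hyperplane. For a generic real input, this hyperplane contains no component of a given projective variety. Hence some $r$ real inputs define hyperplanes with no common point on $V_\infty$.

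A fibre of the evaluation map on $V$ then has no point at infinity, so it is finite. One further query proves Proposition 3.2. ∎

## 6 Counterexamples to the Parameter Count

For an increasing homeomorphism $\varphi$ of $\mathbb R$, define the involution
$$\iota_\varphi(x)=\varphi^{-1}(-\varphi(x)).$$

### 6.1 Pairing the Queries in Every Round

We prove Theorem 3. A decreasing involution can only exchange nested pairs of points, so by itself it cannot pair up the queries of later rounds. We make room for new pairs by imposing finer and finer translation symmetries.

**The building blocks.** The staircase satisfies
$$K(x+2\pi)=K(x)+2\pi,\qquad K'(x)=\frac3{5-4\cos x},\qquad K^{-1}(x)=K(x+\pi)-\pi .$$
The last identity follows from $\tan(K(x)/2)=3\tan(x/2)$.

Fix $n\ge1$ and put $p=3(n+1)$. For a positive integer $N$ and $u\in\mathbb R^p$, let $\Psi_{N,u}$ be the composition, in a fixed order, of the maps
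$$x\mapsto\frac{K^{-1}\big(K(hNx+c)+u_{h,c}\big)-c}{hN},\qquad 1\le h\le n+1,\quad c\in\{0,\tfrac\pi2,\pi\}.$$
It is an increasing diffeomorphism that commutes with translation by $2\pi/N$, and $\Psi_{N,0}$ is the identity. Its inverse is obtained by reversing the order and negating $u$.

The derivatives with respect to $u$ at $u=0$ are nonzero multiples of $5-4\cos(hNx+c)$. They span the trigonometric polynomials in $Nx$ of degree at most $n+1$. Trigonometric interpolation therefore gives:

**(S)** If at most $2n+2$ points $z_i$ are distinct modulo $2\pi/N$, then $u\mapsto(\Psi_{N,u}(z_i))_i$ is a submersion at $u=0$.

The periodic function $P(x)=K(x)-x$ has range $[-\pi/3,\pi/3]$. Fix rationally independent reals $\omega_1,\omega_2,\dots$. Call a vector or matrix *coded* if its entries are $P(\omega_1\lambda),P(\omega_2\lambda),\dots$ for a single rational $\lambda$. Zero is coded. By Kronecker's theorem and continuity, the closure of the coded vectors of any given length contains the unit cube. Below, $|\cdot|$ is the maximum norm.

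**The architecture.** Fix a number $L$ of stages. Put $\rho_0=\mathrm{id}$, $N_0=1$, and
$$\rho_j=\Psi_{N_{j-1},v_j'}\circ\Psi_{N_{j-1},v_j}\circ\rho_{j-1},\qquad \varphi=\Psi_{N_L,Aw}\circ\rho_L. \tag{4}$$
Here $w\in\mathbb R^n$, the $N_j$ are positive integers, and the vectors $(v_j,v_j')$ and the $p\times n$ matrix $A$ are coded.

All the resulting $\iota_\varphi$ are behaviors of a single architecture with $\Sigma=\{K\}$. Besides $w$ it has $3L+1$ *auxiliary weights*: one code for $A$ and, for each stage, one code, one weight for $N_j$ and one for $1/N_j$. Only rational values of these are used. A stage can be skipped by taking $v_j=v_j'=0$ and $N_j=N_{j-1}$.

**Positions.** A *position* consists of:

- an increasing homeomorphism $\rho$ of $\mathbb R$ and a positive integer $N$;
- at most $n$ triples $(x_j,x_j',q_j)$ with $q_j\in(2\pi/N)\mathbb Z$, such that all the numbers $\rho(x_j),\rho(x_j')$ are distinct modulo $2\pi/N$.

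An increasing homeomorphism $\varphi$ is *compatible* with the position if $\varphi\circ\rho^{-1}$ commutes with translation by $2\pi/N$ and
$$\varphi(x_j)+\varphi(x_j')=q_j\qquad\text{for all }j.$$
An input $x$ is *covered* if $\rho(x)$ is congruent modulo $2\pi/N$ to some $\rho(x_j)$ or $\rho(x_j')$.

**Lemma 6.1** At a covered input, $\iota_\varphi$ has the same value for all compatible $\varphi$.

*Proof.* For $q\in(2\pi/N)\mathbb Z$ put $E_q(x)=\rho^{-1}(\rho(x)+q)$. Compatibility gives $\varphi(E_qx)=\varphi(x)+q$. If $x=E_qx_j$, then $-\varphi(x)=\varphi(x_j')-q_j-q$, and so $\iota_\varphi(x)=E_{-q_j-q}\,x_j'$. The case $x=E_qx_j'$ is symmetric. ∎

**Lemma 6.2** Let $\varphi=\Psi_{N,u}\circ\rho$, with $|u|<1$, be compatible with a position. Add new pairs $(x_j,x_j')$, possibly none, keeping the total at most $n$ and all images under $\rho$ distinct modulo $2\pi/N$. Then there are numbers $q_j$ for the new pairs, a multiple $N'$ of $N$, coded $(v,v')$ and $A$, and $w$ with $|Aw|<1$, such that:

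1. The map $\rho'=\Psi_{N,v'}\circ\Psi_{N,v}\circ\rho$, the integer $N'$ and the enlarged list form a position.
2. The map $\varphi'=\Psi_{N',Aw}\circ\rho'$ is compatible with it, and $\iota_{\varphi'}\ne\iota_\varphi$.
3. Every map compatible with the new position is compatible with the old one.

*Proof.* The images of the listed points under $\varphi$ are distinct modulo $2\pi/N$. Choose $x^*$ so that this remains true after adding $x^*$ and $y^*=\iota_\varphi(x^*)$.

By (S), composing with $\Psi_{N,u'}$ for small $u'$ can move these images to any nearby configuration. Write $\psi=\Psi_{N,u'}\circ\varphi$, $z_j=\psi(x_j)$ and $z_j'=\psi(x_j')$. Choose $u'$, with $|u'|<1$, so that:

- $z_j+z_j'=q_j$ for the old pairs;
- $z_j+z_j'\in2\pi\mathbb Q$ for the new pairs, which defines their $q_j$;
- no two of the numbers $z_j,z_j'$ are congruent modulo $2\pi\mathbb Q$;
- $\psi(x^*)+\psi(y^*)\ne0$.

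The third condition holds for generic $z_j$ once the $q_j$ are fixed. Let $N'$ be a multiple of $N$ with all $q_j\in(2\pi/N')\mathbb Z$.

By (S) again, there is a $p\times n$ matrix $A_0$ with $|A_0|<1$ for which
$$w\mapsto\big(\Psi_{N',A_0w}(z_j)+\Psi_{N',A_0w}(z_j')\big)_j$$
is a submersion at $w=0$. Its value there is $(q_j)_j$.

Now replace $(u,u')$ and $A_0$ by sufficiently close coded $(v,v')$ and $A$. By the implicit function theorem, the equations $\varphi'(x_j)+\varphi'(x_j')=q_j$ have a small solution $w$. Distinctness modulo $2\pi/N'$ is preserved. So is the inequality $\varphi'(x^*)+\varphi'(y^*)\ne0$, which says that $\iota_{\varphi'}(x^*)\neq\iota_\varphi(x^*)$. This proves 1 and 2.

Finally, $\rho'\circ\rho^{-1}$ commutes with translation by $2\pi/N$, and $N$ divides $N'$. This gives 3. ∎

**The adversary.** Let $L\geq t+1$, and consider a $t$-round strategy that uses at most $2n+1-t$ queries. The adversary starts with $\rho=\varphi=\mathrm{id}$, $N=1$ and no triples.

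On receiving a batch, it keeps one representative of each class of uncovered queries, where classes are taken by $\rho(x)$ modulo $2\pi/N$. If their number is odd, it adds a point from a fresh class. It pairs the representatives and applies Lemma 6.2.

All queries so far are now covered, and the adversary answers according to Lemma 6.1. By part 3 of Lemma 6.2, the earlier answers remain valid.

A batch of size $s$ creates at most $(s+1)/2$ pairs. The total is at most $(2n+1)/2$, hence at most $n$, so the lemma always applies. After the last round, one more application with no new pairs gives a second, different behavior of the form (4) with the same answers. Therefore
$$Q_t\ge2n+2-t. \tag{5}$$

For part (a), take $L=t+1$ and $n=r-3t-4$.

For part (b), take a real entire function $D$ whose values $D(1),D(2),\dots$ contain every finite sequence of rationals as a consecutive block. Replace the $i$th auxiliary weight by $D(w_0+i)$, where $w_0$ is one new weight. Take $n=r-1$ and $L=2r$. Then (5) gives $Q_t\ge 2r-t$ for $t<2r$, and there is nothing to prove for larger $t$.

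In both parts, if the prescribed $n$ is not positive, then the asserted bound is at most $1$ and is trivial. ∎

### 6.2 Waiting for a Large Batch

For Theorem 4 the adversary gains in only one round, but it can choose which. Let $n=r-1$, and let $x$ denote the first input.

Suppose that for each $d\le n$ we list finitely many architectures with at most $d$ weights. Multiply each of them by $\prod_{i=d+1}^n(x-w_i)$. Then combine all these products into one architecture with $r$ weights, by Lagrange interpolation in an extra weight $w_0$.

The adversary may now answer $0$ to the first $n-d$ queries and set $w_{d+1},\dots,w_n$ equal to their first coordinates. What remains is at least as hard as identifying any architecture on the list for $d$.

For $d\ge1$, each list will contain the family $g(x)^2$, where $g$ is a polynomial of degree less than $d$. As in phase retrieval [3], this family needs $2d-1$ queries in a single round. Indeed, given $2d-2$ points, choose nonzero $g_1,g_2$ of degree less than $d$, each vanishing on one half of them. Then $(g_1+g_2)^2$ and $(g_1-g_2)^2$ are distinct and agree at all the points.

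If the adversary has answered $0$ to exactly $n-d$ queries before the last round, it can thus force a total of at least
$$(n-d)+(2d-1)=n+d-1. \tag{6}$$

### 6.3 The Square Root

**Lemma 6.3** For $\Sigma=\{\sqrt{1+x^2}\}$ and each $k\ge0$ there is an architecture with $2k+2$ weights and the following property. A strategy whose first batch has size $s$ needs at least $2k+1+\min(k,\lfloor s/2\rfloor)$ queries in all.

*Proof.* Put $G_a(x)=x\sqrt{1+a^2}+a\sqrt{1+x^2}$. By the addition formula for $\sinh$, this is an increasing bijection with inverse $G_{-a}$. Let
$$\varphi(x)=G_{a_k}\big(\cdots G_{a_1}(x-u_1)\cdots-u_k\big)-u_{k+1},$$
and take the behaviors $\iota_\varphi(\Lambda x)$, with weights $a,u,\Lambda$.

For $\Lambda>0$, rescale the $u_j$ by $\Lambda$. The behavior is then $\Lambda\,\iota^\Lambda(x)$, where the involution $\iota^\Lambda$ is built in the same way from the maps
$$x\sqrt{1+a^2}+a\sqrt{x^2+\Lambda^{-2}} .$$
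At $\Lambda=\infty$ such a map is piecewise linear, with one corner and an arbitrary positive ratio of slopes. So, up to a positive factor that does not affect the involution, the limiting chains include every increasing piecewise linear homeomorphism with $k$ corners. The weights depend smoothly on the corners, the slopes and the zero of that homeomorphism.

Let $l=\min(k,\lfloor s/2\rfloor)$. Select $2l$ queries, and add outer points if necessary, to obtain
$$x_k'<\cdots<x_1'<c<x_1<\cdots<x_k,$$
where the selected queries have indices $j\le l$ and $2c\ne x_1+x_1'$.

Construct a decreasing polygonal graph $g$ on $[c,\infty)$ as follows. Leave $(c,c)$ with slope $-1$ and stop after a short distance. Head straight through $(x_1,x_1')$ and overshoot slightly, then through $(x_2,x_2')$, and so on, ending with a ray. For generic short distances consecutive slopes differ, so there are exactly $k$ corners.

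The map equal to $x-c$ for $x\le c$ and to $c-g(x)$ for $x\ge c$ is increasing and has $k$ corners. Its involution equals $g$ on $[c,\infty)$.

Choose one test point inside the first segment of $g$, and two inside each other segment, including $x_1,\dots,x_k$. The $2k+1$ values at these points are smooth local coordinates on the family of such graphs.

Evaluating the limiting involution at a test point meets no corner of any layer. So in these coordinates, on a small closed ball, the map given by evaluating $\iota^\Lambda$ at the test points tends to the identity in $C^1$. For large $\Lambda$ it is a diffeomorphism onto a neighborhood of the values of $g$.

Fix such a $\Lambda$. The $l$ equations $\iota^\Lambda(x_j)=x_j'$, $j\le l$, leave an injective smooth family of dimension $2k+1-l$. They determine the answers to all $2l$ selected queries. By Lemma 4.2 the total is at least $2l+(2k+1-l)$. ∎

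We now prove Theorem 4(a). For $d\ge 2$, put this architecture, with $k=\lfloor d/2\rfloor-1$, on the list for $d$. Let $B=n/(2t-1)$. The adversary answers $0$ until a batch of size at least $2B$ arrives before the last round.

If this happens, then $d\ge n-2B(t-2)=3B$ at that moment. Lemma 6.3 forces a total of at least
$$(n-d)+(d-2)+\left(B-\tfrac32\right)=n+B-\tfrac72 .$$
When $d<2$ this bound is trivial. If no such batch arrives, then $d\ge B$ at the last round, and (6) gives $n+B-1$. Both bounds are at least $r+r/(2t-1)-6$. ∎

### 6.4 The Standard Sigmoid

Consider the second-order architecture with inputs $(x,\xi)$, $3k$ weights, and behaviors
$$\sum_{j=1}^k(a_j+b_j\xi)\,\sigma_s(x+c_j). \tag{7}$$

**Lemma 6.4** For (7), a strategy whose first batch has size $s$ needs at least $2k+s/2-1$ queries in all.

*Proof.* We may assume $s<4k$. Put $z=e^{-x}$. All degrees below are in $z$, and all *numerators* are affine in $\xi$.

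By partial fractions, the behaviors include every $p(z,\xi)/q(z)$ in which $q$ has degree $k$ and $k$ distinct negative roots, and $p$ is a numerator of degree less than $k$.

Let $a=\lfloor s/4\rfloor+1\le k$ and $b=k-a$. Numerators of degree less than $2a$ form a space of dimension $4a>s$. So a nonzero one, $g$, vanishes on the whole batch.

Choose coprime $q_1,q_2$ of degree $a$, where $q_1$ has $a$ distinct negative roots. There are numerators $p_1,p_2$ of degree less than $a$ with $p_2q_1-p_1q_2=g$. Consider
$$f=\frac{h_1p_1+h_2p_2}{h_1q_1+h_2q_2}=\frac{p_1}{q_1}+\frac{g\,h_2}{q_1\,(h_1q_1+h_2q_2)} .$$
Here $h_1(z)$ is monic of degree $b$ and close to a fixed polynomial with $b$ distinct negative roots different from those of $q_1$. The polynomial $h_2(z)$ is small, nonzero, of degree at most $b$, and coprime to $h_1$.

The denominator $h_1q_1+h_2q_2$ then has $k$ distinct negative roots, so $f$ is a behavior. It equals $p_1/q_1$ on the batch. Moreover $f$ determines $h_1/h_2$, and hence $(h_1,h_2)$.

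These pairs range over an open set of dimension $2b+1$. By Lemma 4.2 the total is at least $s+2b+1\ge2k+s/2-1$. ∎

We now prove Theorem 4(b). Put (7), with $k=\lfloor d/3\rfloor$, on the list for $d$. The adversary answers $0$ until a batch of size at least $8d/9$ arrives before the last round, where $n-d$ is the number of earlier queries.

If this happens, then $d\ge n/9^{t-2}$. Lemma 6.4 forces a total of at least
$$(n-d)+\frac{2(d-2)}3+\frac{4d}9-1=n+\frac d9-\frac73 .$$
Otherwise $d\ge n/9^{t-1}$ at the last round, and (6) applies. In both cases the total is at least $r+r/9^{t-1}-5$. ∎
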